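\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Model-free Reinforcement Learning with Dead Ends:\\ Finitely Many Violations from a Support Vector Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action may satisfy a hard constraint now and still make a later violation unavoidable. We study how many violations it takes to learn to avoid such dead ends in an unknown deterministic system with an arbitrary state space, $M$ actions and adversarial initial states. We assume that some multi-class support vector machine (SVM) separates the viable actions from the others with margin $1/\sqrt D$. If dead ends have depth at most $\ell$, one kernel classifier with closed-form updates incurs at most $7M^\ell D$ expected violations over its whole lifetime. The bound has no further dependence on the dimension, the horizon or the number of episodes, and it is optimal up to a factor $O(\ell)$. If dead ends have size at most $S$, a slower algorithm incurs $O(MSD\log M)$ violations, which is optimal up to a logarithm. In this case deterministic agents can need exponentially more, and so can any agent if only a safe policy is separable. We extend both bounds to continuous systems with no gap between viable and non-viable actions, and determine the order of the trade-off between violations and suboptimal episodes.
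\end{abstract}

\section{Introduction}
Physical systems expose a reinforcement learning (RL) agent to mistakes that cannot be undone \cite{moldovan}. These mistakes are often invisible when they are made. A vehicle that brakes too late satisfies its constraints for several more steps, although the collision is already certain. A model-free agent cannot avoid every such event, so the natural form of a hard guarantee is that violations stop after a bounded number.

Kim et al.\ \cite{kim} proposed to enforce hard constraints in deterministic systems by representing the policy with a multi-class SVM. Their guarantee uses a known model and a finite table of states. It also relies on the set $\U_{\rm safe}(x)$ of actions that are safe for one step, and this set is empty at the end of a dead end. They left open the extension to continuous states without the curse of dimensionality, and suggested training the SVM on the states visited in episodes. This paper gives such an extension, with no model and with dead ends allowed.

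The states from which a system can remain safe form its viability kernel \cite{aubin}. Deffuant et al.\ \cite{deffuant} approximate this set by an SVM, using a grid and a known model. Other methods use a calibrated model with dead ends of bounded depth \cite{thomas}, an offline safety oracle \cite{bennett} or a mentor \cite{plaut}, or give probabilistic certificates \cite{majumdar}. Dead ends are learned without a model in \cite{fatemi,castellano}, and Castellano et al.\ \cite{castellano} prove that exposure to unsafe actions is finite when the state space is finite. With function approximation, Wen and Van Roy \cite{wen} bound the number of bad episodes by the eluder dimension, which can be infinite for the classes considered here. Zhang \cite{zhang} treats deterministic transitions and adversarial initial states, with a regret bound that grows as the square root of the number of episodes. The closest finite, dimension-free bound that we know is that of Beygelzimer et al.\ \cite{beygelzimer}. It is $O(MD)$ for a single decision with immediate feedback, so it does not cover dead ends.

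The difficulty is that a violation does not identify the action that caused it. Our starting point is the moment when the classifier contradicts itself: it has accepted an action, and then rejects every action at the next state. One of these predictions is wrong, and the agent cannot go back to find out which. We design randomized updates that make progress in expectation in both cases. The resulting numbers of violations are listed below. The lower bounds hold for the parameter values in Theorem 4.

\begin{center}
\begin{tabular}{lll}
\toprule
Dead ends & Upper bound & Lower bound\\
\midrule
depth at most $\ell$ & $7M^\ell D$ & $\Omega(M^\ell D/\ell)$\\
size at most $S$ & $120\,MSD\ln(2M+2)$ & $\Omega\big(MSD/(1+\log_M S)\big)$\\
unrestricted & $2(M+1)^{3D}$ & $M^{D/48}/4$\\
\bottomrule
\end{tabular}
\end{center}

Several tools are borrowed. The inverse-margin step size comes from learning with Massart noise \cite{perspectron}. Splitting a learner over the possible corrections comes from \cite{auer,daniely}. Optimistic reweighting and the collision argument of Lemma 2 adapt ideas of \cite{zhang}, and testing rejected actions at random is the apple tasting method \cite{apple}.

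Section 2 states the problem and Section 3 gives the algorithms and their guarantees. Section 4 treats examples and lower bounds, and Section 5 concludes.

\section{Problem Formulation}
Let $\X$ be any set and let $\U$ consist of $M\ge2$ actions. The system evolves by $x_{t+1}=f(x_t,u_t)$, and a state is \emph{safe} if $\mathcal C(x)<0$. Each episode starts at a state $x_0\in\X_0$, which the environment may choose as a function of the past. It ends at the first $t\ge1$ at which $x_t$ is unsafe (a \emph{violation}) or lies in a terminal set $\X_f$. It may also go on forever.

The agent knows neither $f$ nor $\mathcal C$, and it cannot reset the state. It observes the states it visits, the end of the episode, and a \emph{clearance} $c(x)\ge0$ that vanishes exactly at unsafe states. The \emph{safety value} $W(x,u)$, as in \cite{fisac}, is the supremum of $\inf_{t\ge1}c(x_t)$ over trajectories that start at $x$ with action $u$. With $x'=f(x,u)$,
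\begin{equation}\label{eq:bellman}
W(x,u)=\begin{cases}c(x')&\text{if the episode ends at }x',\\ \min\{c(x'),\max_{u'}W(x',u')\}&\text{otherwise.}\end{cases}
\end{equation}

The agent is given a feature map $\phi$ from $\X\times\U$ into the unit ball of a Hilbert space. A vector $w$ defines the $M$ decision-value functions $\ip{w}{\phi(\cdot,u)}$. Our main example is the Gaussian kernel with an offset:
\begin{equation}\label{eq:kernel}
\ip{\phi(x,u)}{\phi(x',u')}=\tfrac12\big(1+\mathbf 1[u=u']K(x,x')\big),\qquad K(x,x')=e^{-\eta\|x-x'\|^2}.
\end{equation}
We work under either of two assumptions. All conditions concern only the pairs $(x,u)$ that can occur in an episode.

\textbf{Assumption A} (margin) The clearance is the indicator of the safe set. Call $(x,u)$ \emph{viable} if $W(x,u)=1$. Every $x_0\in\X_0$ has a viable action. Some $w$ with $\|w\|^2\le D$ satisfies $\ip{w}{\phi(x,u)}\ge1$ on viable pairs and $\ip{w}{\phi(x,u)}\le-1$ on the others.

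\textbf{Assumption B} (no gap) Episodes last at most $H$ steps. There are $0<\delta\le\rho\le1$ such that $\max_uW(x_0,u)>\rho$ on $\X_0$, and some $g$ with $\|g\|\le B$ satisfies $|\ip{g}{\phi(x,u)}-W(x,u)|\le\delta/4$. Here we set $D=32(B^2+1)/\delta^2$.

Under Assumption A we put $\rho=\delta=0$ and read every multiple of $\delta$ as zero, so that no horizon is involved. Assumption B is meant for continuous systems. Suppose that $f$ and $\mathcal C$ are continuous on a compact subset of $\mathbb R^d$, the time is a state coordinate, $\X_f=\{t=H\}$, and $c=\max\{0,-\max_i\mathcal C_i\}$. Then $W$ is continuous. Gaussian kernel expansions are uniformly dense in the continuous functions on a compact set \cite{steinwart}, so a finite $B$ exists for every $\delta$.

\textbf{Definition 1} Dead ends have \emph{depth} at most $\ell$ if the following holds for all $(x,u)$ and $\lambda\in[0,\rho]$. Whenever some trajectory from $(x,u)$ keeps the clearance above $\lambda$ for $\ell$ steps, or until it reaches $\X_f$ if that is sooner, we have $W(x,u)>\lambda$.

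Under Assumption A, depth one means that every action in $\U_{\rm safe}(x)$ is viable. Under Assumption B, $\ell=H$ is always valid.

\section{Solution Approach}
A \emph{claim} is a triple $z=(x,u,\lambda)$ with a \emph{level} $\lambda\in[0,\rho-\delta]$. It asserts that the clearance can be kept above $\lambda$ after taking $u$ at $x$. It is \emph{negative} if $W(x,u)\le\lambda$ and \emph{positive} if $W(x,u)>\lambda+\delta$. Under Assumption A a claim is just a state-action pair, positive means viable, and we set $\psi(z)=\phi(x,u)$. Under Assumption B we set
\[
\psi(z)=\tfrac1{\sqrt2}\big(\phi(x,u),\,\lambda+\delta/2\big),\qquad w=\tfrac{4\sqrt2}{\delta}(g,-1).
\]
In both cases $\|\psi\|\le1$ and $\|w\|^2\le D$, and $h^*(z):=\ip{w}{\psi(z)}$ satisfies
\begin{equation}\label{eq:margin}
h^*(z)\le-1\ \text{ if $z$ is negative},\qquad h^*(z)\ge-3\ \text{ if it is not},\qquad h^*(z)\ge1\ \text{ if it is positive}.
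\end{equation}
Under Assumption B this follows from $h^*(z)=\frac4\delta\big(\ip{g}{\phi(x,u)}-\lambda-\delta/2\big)$.

To \emph{execute} $z$ is to take $u$ at $x$ and reach $x'=f(x,u)$. The claim is \emph{breached} if $c(x')\le\lambda$. A breached claim is negative. If $z$ is not breached and $x'\notin\X_f$, its \emph{successors} are the $M$ claims $(x',u',\lambda-\delta)$.

Our first algorithm keeps one vector $v$ and writes $h(z)=\ip{v}{\psi(z)}$. It filters the actions proposed by an arbitrary task learner, such as the $Q$-learning critic of \cite{kim}. A \emph{trial} of $z'=(x,u,\lambda)$ takes $u$ and then $\ell-1$ independent uniformly random actions, stopping if the episode ends. Its outcome is $I=1$ if all clearances encountered exceed $\lambda+\delta$, and $I=0$ otherwise.

\textbf{Algorithm 1} Fix $\epsilon\in[0,1]$, and set $p=M^{-\ell}$ and $v=0$. A register $z$ holds the previous claim. It is emptied at the start of each episode and after each trial or breach. At each time $t$ outside a trial, set $\lambda=\rho-(t+1)\delta$, call $u$ \emph{accepted} if $h(x_t,u,\lambda)\ge0$, and receive a proposed action.
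\begin{enumerate}
\item \emph{Test.} If the proposal $u$ is not accepted, then with probability $\epsilon$ run a trial of $z'=(x_t,u,\lambda)$ and set $v\leftarrow v+I\psi(z')$.
\item \emph{Alarm.} If there was no test and no action is accepted, run a trial of $z'=(x_t,u',\lambda)$ with $u'$ uniformly random, and set
\begin{equation}\label{eq:update}
v\leftarrow v+I\,\psi(z')+\frac{I-p}{4\,(h(z)+3)}\,\psi(z).
\end{equation}
The last term is omitted if the register is empty.
\item \emph{Ordinary step.} In the remaining case, let $u$ be the proposal if it is accepted, and any accepted action if it is not. Store $z=(x_t,u,\lambda)$ and execute it. If it is breached, set $v\leftarrow v-\psi(z)$.
\end{enumerate}

A failed trial does not show that the previous action was fatal. Accordingly, (\ref{eq:update}) penalizes that action only slightly. If the action was viable, the rare successful trials repay the penalty in expectation. The denominator keeps this repayment from cancelling the progress made on $z'$.

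\textbf{Theorem 1} Suppose that Assumption A holds, or Assumption B with $\delta\le\rho/H$, and that dead ends have depth at most $\ell$. Then Algorithm 1 has the following properties.
\begin{enumerate}
\item \textit{Safety}: With $\epsilon=0$, the expected number of violations over an infinite run is at most $7M^\ell D$. In particular, violations cease with probability one. For general $\epsilon$, the expected number of episodes with a trial or a violation within the first $T$ steps of the run is at most $\epsilon T+7M^\ell D$.
\item \textit{Permissiveness}: For $\epsilon>0$, the expected number of proposals that have $W(x_t,u)>\rho$ and are not accepted is at most $M^{\ell-1}D/\epsilon$.
\item \textit{Cost}: The expected number of support vectors ever stored is at most $14M^\ell D$. Each step evaluates at most $M$ kernel expansions.
\end{enumerate}
\begin{proof} See Appendix. \end{proof}

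The algorithm does not need to know $D$. The factor $M^\ell$ counts action sequences, but many of them may lead to the same states. Our second algorithm pays only for the states.

The \emph{clause} $\Gamma(z)$ of a claim that is breached or has successors consists of the literal $(z,-1)$ and of a literal $(z',+1)$ for each successor $z'$. A literal $(z,y)$ is \emph{correct} if $y\,h^*(z)\ge1$. By (\ref{eq:bellman}), either $z$ is negative or one of its successors is positive. Hence every clause contains a correct literal.

\textbf{Definition 2} A claim of level at least $H\delta$ is \emph{doomed} if every maximal chain of successors from it ends in a breach. Its \emph{dead end} consists of the claim and all its descendants. Dead ends have \emph{size} at most $S$ if each can be divided into at most $S$ cells with two properties. Claims in one cell are all breached or all not breached. Corresponding literals of their clauses have features $\psi$ within distance $1/(3\sqrt D)$ of each other.

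Singleton cells are allowed, so any bound on the number of claims in a dead end is a valid $S$. The viable part of the system is not restricted. We will use the fact that
\begin{equation}\label{eq:doomed}
W(x,u)\le\lambda-H\delta\quad\Longrightarrow\quad(x,u,\lambda)\text{ is doomed},
\end{equation}
which holds because a maximal chain without a breach would give $W(x,u)>\lambda-H\delta$.

The algorithm keeps a \emph{committee} of members $(v,n,\omega)$, each with a vector, an update count and a weight. A member \emph{backs} $z$ if $\ip{v}{\psi(z)}\ge0$, and $\sigma(z)$ denotes the fraction of the total weight that backs $z$. A member \emph{contradicts} a clause if $y\ip{v}{\psi(z)}\le1$ for each of its literals $(z,y)$. Let $\beta=1/(10MS)$ and $\Lambda\ge2M+2$. There are three operations, and in all of them a new member with count above $3D$ is discarded.
\begin{itemize}
\item \textsc{Split}$(\Gamma)$ replaces each member that contradicts $\Gamma$ by the members $(v+y\psi(z),\,n+1,\,\omega/\Lambda)$, one for each $(z,y)\in\Gamma$.
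\item \textsc{Boost}$(z)$ multiplies the weight of each backer of $z$ by $1+\beta$. Every other member is kept and produces a new member $(v+\psi(z),\,n+1,\,\beta\omega/\Lambda)$.
\item \textsc{Probe}$(z)$ draws a backer of $z$ with probability proportional to its weight and executes $z$. It then repeatedly executes the first successor, in a fixed order of actions, that this member backs. If it reaches a claim $\bar z$ that is breached, or that has successors of which the member backs none, it calls \textsc{Split}$(\Gamma(\bar z))$.
\end{itemize}

\textbf{Algorithm 2} Start with the single member $(0,0,1)$. Let $\kappa=(H+1)\delta$ and $\lambda_0=H(H+2)\delta$. Begin each episode with $\lambda=\lambda_0$ and $\Gamma=\{((x_0,u,\lambda_0),+1):u\in\U\}$. At the current state $x$, apply the first rule whose condition holds.
\begin{enumerate}
\item If some $z=(x,u,\lambda-\kappa)$ has $\sigma(z)>1/2$, execute it. If it is breached, call \textsc{Split}$(\Gamma(z))$ and stop. If it has successors, continue with $\Gamma\leftarrow\Gamma(z)$ and $\lambda\leftarrow\lambda-\kappa-\delta$.
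\item If $\sigma(x,u,\lambda)<1/(4M)$ for every $u$, call \textsc{Split}$(\Gamma)$ and stop.
\item Otherwise choose $u$ with $\sigma(x,u,\lambda)\ge1/(4M)$. Call \textsc{Boost}$(x,u,\lambda-\kappa)$, then \textsc{Probe}$(x,u,\lambda)$, and stop.
\end{enumerate}
After a stop, any remaining actions of the episode are arbitrary.

\textbf{Theorem 2} Suppose that Assumption A holds, or Assumption B with $\delta\le\rho/(H+1)^2$, and that dead ends have size at most $S$. With $\Lambda=2M+2$, the expected number of violations of Algorithm 2 over an infinite run is at most $120\,MSD\ln(2M+2)$.
\begin{proof} See Appendix. \end{proof}

After $k$ operations the committee has at most $(1+k(M+1))^{3D}$ members. Algorithm 2 therefore saves violations at a computational cost that is exponential in $D$.

We now turn to optimality. Suppose that episodes last at most $H$ steps and that observed deterministic rewards add up to a return $R\in[0,1]$. Let $R^*$ be the largest return of a trajectory from $x_0$ whose clearances all exceed $\rho$. An episode is \emph{near-optimal} if it has no violation and $R>R^*-3\rho$.

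We treat the return as one more constraint. Let $J=\lceil1/\rho\rceil$. Extend the state by the accumulated return and by a target $j\in\{0,\dots,J\}$ that the agent chooses at the start, and write $x_0^{(j)}$ for the extended initial state. Replace the clearance of a terminal state $x$ by
\begin{equation}\label{eq:target}
\min\big\{c(x),\ \max\{0,\,R-j/J+2\rho\}\big\}.
\end{equation}

\textbf{Algorithm 3} For a run of $N$ episodes, let $\Lambda=\max\{2M+2,N\}$ and $\epsilon\in(0,1]$. In each episode, let $\hat\jmath$ be the largest $j$ such that $\sigma(x_0^{(j)},u,\lambda_0-\kappa)>1/2$ for some $u$, or $0$ if there is none. If $\hat\jmath<J$, then with probability $\epsilon$ use the episode for the following \emph{test}.
\begin{enumerate}
\item Draw $u$ uniformly and let $z_i=(x_0^{(\hat\jmath+1)},u,\lambda_0+(i-1)\kappa)$ for $i\ge0$.
\item Find the first $i$ with $\sigma(z_i)\le1/\Lambda$ or $\sigma(z_{i+1})\ge\sigma(z_i)/2$.
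\item Call \textsc{Boost}$(z_i)$. If $\sigma(z_i)$ exceeded $1/\Lambda$ before this call, also call \textsc{Probe}$(z_{i+1})$. Finish the episode arbitrarily.
\end{enumerate}
If there is no test, run an episode of Algorithm 2 from $x_0^{(\hat\jmath)}$.

\textbf{Theorem 3} Suppose that the extended system satisfies Assumption B, with the condition $\max_uW(x_0^{(j)},u)>\rho$ required only for $j=0$, and that its dead ends have size at most $S$. Suppose also that $(H+1)(H+1+\lceil\log_2\Lambda\rceil)\,\delta\le\rho$. Let $G=120\,MSD\ln\Lambda+8$. Then Algorithm 3 satisfies:
\begin{enumerate}
\item \textit{Safety}: The expected number of violations is at most $\epsilon N+G$.
\item \textit{Optimality}: The expected number of episodes that are not near-optimal is at most $\epsilon N+MG/\epsilon$.
\end{enumerate}
\begin{proof} See Appendix. \end{proof}

\section{Examples and Lower Bounds}
The experiments of \cite{kim} include worlds with moving obstacles, such as a \emph{Crossy Road}-like game. In such a world the state is $x=(a,o)$, where $a$ describes the agent and $o$ evolves independently of the actions. All claims at a given depth of a dead end then have the same $o$. Under Assumption A, if the agent has $n$ possible positions, we get $S\le\ell nM$. Theorem 2 gives $O(\ell nM^2D\log M)$ violations, even if every episode has a new arrangement of obstacles.

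If instead $a\in[0,1]^k$, the kernel (\ref{eq:kernel}) satisfies $\|\phi(x,u)-\phi(x',u)\|\le\sqrt\eta\,\|x-x'\|$. Divide $[0,1]^k$ into cubes of side at most $1/(3\sqrt{\eta kD})$. Group claims by their depth, their action, whether they are breached, and the cubes that contain the present and next values of $a$. This gives
\[
S\le2\ell M\big\lceil3\sqrt{\eta kD}\,\big\rceil^{2k},
\]
with $H$ in place of $\ell$ under Assumption B. The exponent involves only the dimension of the agent. The obstacles enter through $D$, and the algorithm is not told which coordinates it controls.

The quantity $D$ can be far smaller than the number of states. Let the state be an occupancy vector in $\{0,1\}^d$, and let the viability of each action depend on at most $m$ unknown coordinates. Take $\eta=1/d$ and $\chi_i(x)=(-1)^{x_i}$. Then $K(x,x')=\prod_i\big(b_0+b_1\chi_i(x)\chi_i(x')\big)$, where $b_0=(1+e^{-\eta})/2\ge e^{-\eta/2}$ and $b_1=(1-e^{-\eta})/2\ge\eta/4$. A $\pm1$-valued function $F$ of $m$ coordinates has squared kernel norm $\sum_A\hat F(A)^2b_0^{|A|-d}b_1^{-|A|}\le2(4d)^m$. So Assumption A holds with $D=4M(4d)^m$, while a table may need $2^d$ entries.

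The next theorem shows what cannot be improved. Its constructions adapt the hidden-path and combination-lock examples of \cite{du,jia} and the argument of \cite{apple}. Parts 1--3 use $\X\subset\mathbb R$ and the kernel (\ref{eq:kernel}) with any $\eta>0$.

\textbf{Theorem 4} Let $\ell,n\ge1$ be integers.
\begin{enumerate}
\item \textit{Depth and size}: For every agent there is a system satisfying Assumption A with $D=48n\ell$, depth at most $\ell$ and size at most $S=2M^{\ell-1}$, on which the expected number of violations is at least
\[
\frac{M^\ell D}{192\,\ell}=\frac{MSD}{384\,\ell}.
\]
\item \textit{Randomization}: For every deterministic agent there is a system satisfying Assumption A with $M=2$, $D=48\ell$ and $S=2\ell$, on which it incurs $2^\ell-1$ violations.
\item \textit{Separable policies}: For every agent there is a system with $M=2$ and at most $2\ell$ claims per dead end, on which it incurs at least $(2^\ell-1)/2$ expected violations. Every initial state of this system has a viable action. Moreover, some policy chooses a viable action wherever one exists, and its one-versus-rest labels are separated with $\|w\|^2\le48\ell$.
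\item \textit{Safety against optimality}: Let $V\ge1$ and $N\ge3V$. There is a feature map and a family of systems as in Theorem 3, with $M=2$, $H=S=1$, $\rho=1/4$ and $B^2=10$, with the following property. An agent with at most $V$ expected violations on each system has, on one of them, at least $N/(12V)$ expected episodes that are not near-optimal.
\end{enumerate}
\begin{proof} See Appendix. \end{proof}

For the parameters of parts 2 and 3, the bound of Theorem 2 is $O(\ell^2)$. Part 3 concerns the labelling used in \cite{kim}, which marks one chosen action per state. It shows that a margin for these labels cannot replace a margin for the set of viable actions. Part 4 matches Theorem 3 with $\epsilon=V/N$, for $V\le\sqrt N$, up to factors polylogarithmic in $N$.

\section{Conclusions and Future Work}
A margin for the viable actions lets a model-free agent satisfy hard constraints after finitely many violations, in any deterministic system. We determined the required number up to logarithmic factors in terms of the depth or the size of the dead ends, and showed how it trades against optimality.

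Two questions remain open. We do not know whether the bound of Theorem 2 can be attained in time polynomial in $S$ and $D$. Our proofs also use determinism, since a random disturbance could let a trial succeed after an action that is not viable.

\section*{Broader Impact}
The guarantees limit the number of violations and do not exclude them. They apply to training environments in which a failure is costly but can be tolerated.

{\small
\begin{thebibliography}{99}
\bibitem{moldovan} T. M. Moldovan and P. Abbeel, ``Safe exploration in Markov decision processes,'' \emph{ICML}, 2012.
\bibitem{kim} K. Kim, A. Gupta, H.-C. Choi, and I. Hwang, ``Safety-guaranteed reinforcement learning based on multi-class support vector machine,'' arXiv:2006.07446, 2020.
\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{deffuant} G. Deffuant, L. Chapel, and S. Martin, ``Approximating viability kernels with support vector machines,'' \emph{IEEE Trans. Automatic Control}, 2007.
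\bibitem{thomas} G. Thomas, Y. Luo, and T. Ma, ``Safe reinforcement learning by imagining the near future,'' \emph{NeurIPS}, 2021.
\bibitem{bennett} A. Bennett, D. Misra, and N. Kallus, ``Provable safe reinforcement learning with binary feedback,'' \emph{AISTATS}, 2023.
\bibitem{plaut} B. Plaut et al., ``Safe learning under irreversible dynamics via asking for help,'' arXiv:2502.14043, 2025.
\bibitem{majumdar} R. Majumdar, N. Singh, and S. Soudjani, ``Kernel-based safe exploration in deep reinforcement learning,'' arXiv:2605.22207, 2026.
\bibitem{fatemi} M. Fatemi, S. Sharma, H. van Seijen, and S. Ebrahimi Kahou, ``Dead-ends and secure exploration in reinforcement learning,'' \emph{ICML}, 2019.
\bibitem{castellano} A. Castellano, H. Min, J. A. Bazerque, and E. Mallada, ``Learning to act safely with limited exposure and almost sure certainty,'' arXiv:2105.08748, 2021.
\bibitem{wen} Z. Wen and B. Van Roy, ``Efficient reinforcement learning in deterministic systems with value function generalization,'' \emph{Mathematics of Operations Research}, 2017.
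\bibitem{zhang} T. Zhang, ``Feel-Good Thompson sampling for contextual bandits and reinforcement learning,'' arXiv:2110.00871, 2021.
\bibitem{beygelzimer} A. Beygelzimer, D. P\'al, B. Sz\"or\'enyi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang, ``Bandit multiclass linear classification: Efficient algorithms for the separable case,'' \emph{ICML}, 2019.
\bibitem{perspectron} G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian, ``Learning noisy halfspaces with a margin: Massart is no harder than random,'' arXiv:2501.09851, 2025.
\bibitem{auer} P. Auer and P. M. Long, ``Structural results about on-line learning models with and without queries,'' \emph{Machine Learning}, 1999.
\bibitem{daniely} A. Daniely and T. Helbertal, ``The price of bandit information in multiclass online classification,'' \emph{COLT}, 2013.
\bibitem{apple} D. P. Helmbold, N. Littlestone, and P. M. Long, ``Apple tasting,'' \emph{Information and Computation}, 2000.
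\bibitem{fisac} J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin, ``Bridging Hamilton-Jacobi safety analysis and reinforcement learning,'' \emph{ICRA}, 2019.
\bibitem{steinwart} I. Steinwart, ``On the influence of the kernel on the consistency of support vector machines,'' \emph{JMLR}, 2001.
\bibitem{du} S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, ``Is a good representation sufficient for sample efficient reinforcement learning?'' \emph{ICLR}, 2020.
\bibitem{jia} Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro, ``When is agnostic reinforcement learning statistically tractable?'' \emph{NeurIPS}, 2023.
\end{thebibliography}}

\section*{Appendix}
Each of Theorems 1--3 uses a nonnegative potential $\Phi$. We bound the conditional expectation of its change $\Delta\Phi$, sum over finitely many updates, and pass to an infinite run by monotone convergence.

\begin{proof}[Proof of Theorem 1]
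Let $\Phi=\|v-w\|^2$, which is initially at most $D$. Adding a vector $\xi$ to $v$ gives $\Delta\Phi=2\ip{v-w}{\xi}+\|\xi\|^2$.

By Definition 1, a trial of $z'$ can succeed only if $z'$ is positive. If $z'$ is positive, some continuation succeeds, so the trial succeeds with probability at least $M^{1-\ell}$. Trials are run only when $h(z')<0$. Hence $I=1$ implies
\begin{equation}\label{eq:gain}
\ip{v-w}{\psi(z')}\le-1.
\end{equation}

\emph{Breaches.} Here $h(z)\ge0$ and $h^*(z)\le-1$, so $\Delta\Phi\le-2+1=-1$.

\emph{Tests, and alarms with an empty register.} By (\ref{eq:gain}), $\Delta\Phi\le-I$.

\emph{Alarms with a stored claim.} The stored claim $z$ was executed at time $t-1$, has level $\lambda+\delta$, and was not breached. Also $s:=h(z)\ge0$, since $v$ has not changed. By (\ref{eq:bellman}), $z$ is negative exactly when no claim $(x_t,u',\lambda)$ is positive. Let $q=\Pr(I=1)$, including the choice of $u'$.

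If $z$ is negative, then $q=0$ and $h^*(z)\le-1$. Therefore
\[
\Delta\Phi\le-\frac{p\,(s+1)}{2(s+3)}+\frac{p^2}{144}\le-\frac p6+\frac p{144}\le-\frac p7.
\]
If $z$ is not negative, then $q\ge p$, and $s-h^*(z)\le s+3$ by (\ref{eq:margin}). The increment in (\ref{eq:update}) has norm at most $13/12$ when $I=1$ and at most $p/12$ when $I=0$. Using (\ref{eq:gain}),
\[
\E\,\Delta\Phi\le-2q+(q-p)\frac{s-h^*(z)}{2(s+3)}+\frac{169\,q}{144}+\frac{p^2}{144}\le q\Big(-2+\frac12+\frac{170}{144}\Big)\le-\frac p7.
\]

Let $N_1$ count the breaches and the alarms with a stored claim. Let $N_2$ count the successful trials among tests and alarms with an empty register. Summing the three cases gives
\begin{equation}\label{eq:sum}
\tfrac p7\,\E N_1+\E N_2\le D.
\end{equation}

All levels are nonnegative because $H\delta\le\rho$. So an episode with a violation contains a breach or a trial. The first breach or trial of an episode is a test, an event counted by $N_1$, or an alarm at $t=0$. At $t=0$ we have $\lambda+\delta=\rho$, so some claim is positive and an alarm succeeds with probability at least $p$. The expected number of such alarms is thus at most $\E N_2/p$. The first $T$ steps contain at most $\epsilon T$ tests in expectation, and $\E N_1+\E N_2/p\le7D/p$ by (\ref{eq:sum}). This proves part 1.

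A proposal with $W(x_t,u)>\rho$ has a positive claim. If it is not accepted, it leads to a successful test with probability at least $\epsilon M^{1-\ell}$. Since $\E N_2\le D$, part 2 follows. At most $2N_1+N_2$ vectors are stored, which gives part 3.
\end{proof}

For the committee, call a member \emph{faithful} if every literal used to build its vector is correct. Here \textsc{Boost}$(z)$ uses the literal $(z,+1)$. Let $Z$ be the total weight, let $\Psi$ be the sum of $\omega\Lambda^n$ over faithful members, and put $\Phi=\ln(\Lambda^{3D}Z/\Psi)$. Initially $\Phi=3D\ln\Lambda$. Since all counts are at most $3D$, we always have $\Phi\ge0$.

\textbf{Lemma 1} Every member has $\|v\|\le3\sqrt D$, and no faithful member is discarded. Moreover:
\begin{enumerate}
\item If $\Gamma$ contains a correct literal and a fraction $q$ of the weight contradicts it, then \textsc{Split}$(\Gamma)$ has $\Delta\Phi\le-q/2$.
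\item \textsc{Boost}$(z)$ has $\Delta\Phi\le\beta(\sigma(z)+1/\Lambda)$. If $z$ is positive and $\sigma(z)\le1/2$, then $\Delta\Phi\le-\beta/4$. No value of $\sigma$ decreases by more than a factor $1+\beta$.
\end{enumerate}
\begin{proof}
Every update $v+y\psi(z)$ has $y\ip{v}{\psi(z)}\le1$, so $\|v\|^2\le3n\le9D$. A faithful member, even before the discarding rule is applied, satisfies $n\le\ip wv\le\sqrt{3nD}$. Thus $n\le3D$ and it is kept.

A split replaces weight $\omega$ by at most $(M+1)\omega/\Lambda\le\omega/2$. A faithful member leaves a faithful member with the same value of $\omega\Lambda^n$. So $Z$ is multiplied by at most $1-q/2$, and $\Psi$ does not decrease.

A boost decreases no weight. It multiplies $Z$ by at most $1+\beta(\sigma(z)+1/\Lambda)$, and also by at most $1+\beta$. If $z$ is positive, the literal $(z,+1)$ is correct. The contribution of each faithful member to $\Psi$ then grows by the factor $1+\beta$, either through its own weight or through the member it produces. Since $\Lambda\ge6$ and $\beta\le1/20$, for $\sigma(z)\le1/2$ we get $\Delta\Phi\le2\beta/3-\ln(1+\beta)\le-\beta/4$.
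\end{proof}

\textbf{Lemma 2} \textsc{Probe}$(z)$ never increases $\Phi$. If $z$ is doomed, then $\E\,\Delta\Phi\le-\sigma(z)/(2S)$.
\begin{proof}
The first statement follows from Lemma 1. Let $z$ be doomed. Since the dynamics is deterministic, each backer $v$ of $z$ determines the claim $\bar z_v$ at which its probe would call \textsc{Split}, and this claim lies in the dead end of $z$. The member backs $\bar z_v$ and none of its successors. So $y\ip{v}{\psi(z')}\le0$ for every $(z',y)\in\Gamma(\bar z_v)$. As $\|v\|\le3\sqrt D$, Definition 2 shows that it contradicts the clause of every claim in the cell of $\bar z_v$.

Let $\sigma_k$ be the fraction of the total weight held by backers with $\bar z_v$ in cell $k$. The probe ends in cell $k$ with probability $\sigma_k/\sigma(z)$, and then a fraction at least $\sigma_k$ is split. By the Cauchy--Schwarz inequality, the expected fraction split is at least $\sum_k\sigma_k^2/\sigma(z)\ge\sigma(z)/S$. Now apply Lemma 1.
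\end{proof}

\begin{proof}[Proof of Theorem 2]
Under Assumption B, the level at time $t\le H-1$ is $\lambda=(H-t)(H+2)\delta\ge\kappa$. So all levels used are nonnegative, and an episode that uses only rule 1, without a breach, has no violation. Call every other episode \emph{stopped}. Since $\lambda_0+\delta=(H+1)^2\delta\le\rho$, the initial clause contains a correct literal.

We show that each way of stopping has $\E\,\Delta\Phi\le-\beta/4$.

In rule 1, all backers of the breached claim contradict its clause. Hence $\Delta\Phi\le-1/4$.

In rule 2, less than a quarter of the weight backs a claim that appears in $\Gamma$ with sign $+1$. If $t=0$, all other members contradict $\Gamma$. If $t>0$, then $\Gamma=\Gamma(z)$ with $\sigma(z)>1/2$, and all other backers of $z$ contradict it. In both cases $\Delta\Phi\le-1/8$.

In rule 3, $\sigma(x,u,\lambda-\kappa)\le1/2$ because rule 1 did not apply. If $W(x,u)>\lambda-H\delta$, the boosted claim is positive, so $\Delta\Phi\le-\beta/4$ by Lemmas 1 and 2. Otherwise the probed claim is doomed by (\ref{eq:doomed}). After the boost it is backed by a fraction at least $1/(4M(1+\beta))\ge1/(5M)$. Therefore
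\[
\E\,\Delta\Phi\le\frac{2\beta}3-\frac1{10MS}=-\frac\beta3.
\]
The expected number of stopped episodes is thus at most $(4/\beta)\cdot3D\ln\Lambda=120\,MSD\ln\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Consider first an episode without a test. If $\hat\jmath=0$, the initial clause contains a correct literal. If $\hat\jmath>0$, rule 1 applies at $t=0$ and the initial clause is not used. So the estimates in the proof of Theorem 2 apply.

In a test, $\sigma(z_0)\le1/2$ by the choice of $\hat\jmath$. The selected index therefore satisfies $\sigma(z_i)\le2^{-i-1}$ and $i<\lceil\log_2\Lambda\rceil$. By the condition on $\delta$, all levels used are at most $\rho-\delta$. If $z_i$ is positive, then $\Delta\Phi\le-\beta/4$. Suppose it is not. If $\sigma(z_i)\le1/\Lambda$, then $\Delta\Phi\le2\beta/\Lambda$. Otherwise $z_{i+1}$ is probed, and it is doomed by (\ref{eq:doomed}) because $\kappa=(H+1)\delta$. After the boost it is backed by a fraction at least $2\sigma(z_i)/5$, where $\sigma(z_i)$ is the value before the boost. Hence
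\[
\E\,\Delta\Phi\le\beta\Big(\sigma(z_i)+\frac1\Lambda\Big)-\frac{\sigma(z_i)}{5S}\le\frac\beta\Lambda.
\]

Let $j^*=\lfloor JR^*\rfloor$. By (\ref{eq:target}), $\max_uW(x_0^{(j)},u)>\rho$ for every $j\le j^*$. Call an episode \emph{low} if $\hat\jmath<j^*$. A low episode is a test with $z_i$ positive with probability at least $\epsilon/M$. Summing over the $N\le\Lambda$ episodes gives
\[
\E N_{\rm stopped}+\frac\epsilon M\,\E N_{\rm low}\le\frac4\beta\big(3D\ln\Lambda+2\beta\big)=G.
\]
There are at most $\epsilon N$ tests in expectation. An episode that is neither a test nor stopped has positive clearance throughout. It has no violation, and $R>\hat\jmath/J-2\rho$. If it is also not low, then $R>R^*-3\rho$. Both bounds follow.
\end{proof}

\textbf{Lemma 3} For every $k$ there are $k$ disjoint intervals in $\mathbb R$, called \emph{sites}, with the following property for the kernel (\ref{eq:kernel}). For any set $P$ of $m\ge1$ site-action pairs, some $w$ with $\|w\|^2\le48m$ has $\ip{w}{\phi(x,u)}\ge1$ when $x$ lies in a site $i$ with $(i,u)\in P$, and $\ip{w}{\phi(x,u)}\le-1$ when $x$ lies in any other site.
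\begin{proof}
Take short, widely spaced intervals with centres $a_i$, so that on site $i$ we have $K(x,a_i)\ge3/4$ and $K(x,a_j)\le1/(4k)$ for $j\ne i$. The functions $-2+4\sum_{i:(i,u)\in P}K(x,a_i)$ have the required values. They are represented by a vector with $\|w\|^2\le8+32\cdot\frac54m\le48m$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
\emph{Part 1.} Take $n$ complete $M$-ary trees of depth $\ell$, and give each internal node its own site. In each tree, one leaf chosen independently and uniformly is safe and terminal, and the other leaves are unsafe. Exactly $n\ell$ pairs are viable, so Lemma 3 gives $D=48n\ell$. A dead end has at most $1+M+\dots+M^{\ell-1}\le2M^{\ell-1}$ claims.

Start $M^\ell$ episodes at each root. Until it finds the safe leaf, the agent learns only that the leaves it has tried are unsafe. So its first $i$ episodes in a tree all fail with probability at least $1-i/M^\ell$. Summing over $i$ gives $(M^\ell-1)/2\ge M^\ell/4$ expected violations per tree. Some fixed choice of leaves therefore gives at least $nM^\ell/4$.

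\emph{Part 2.} Give each internal node of the binary tree of depth $\ell$ a site. Each of $2^\ell-1$ episodes uses its own copy of the tree, made of new points in these sites. First simulate the agent with all leaves unsafe, and let $\tau_e$ be its path in episode $e$. Some root-to-leaf path $\theta$ differs from every $\tau_e$.

Now define the system. In copy $e$, keep the transitions along $\tau_e$ and $\theta$, make the leaf of $\theta$ safe and terminal, and let every other action cause a violation. The observations of the agent are the same as in the simulation, so every episode fails. The viable pairs are exactly those along $\theta$, which gives $D=48\ell$. The states of a dead end with more than one claim lie along $\tau_e$, so it has at most $2\ell$ claims.

\emph{Part 3.} Draw $\theta\in\U^\ell$ uniformly and use sites $0,\dots,\ell-1$. For each of $2^\ell$ episodes and each $t<\ell$, draw two independent uniform points in site $t$, called live and lost. Almost surely all these points are distinct. An episode starts at its live point in site $0$. From the live point in site $t$, action $\theta_t$ leads to the next live point. Every other transition leads to the next lost point. At time $\ell$, live means safe and terminal, and lost means unsafe.

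Dead ends have at most $2\ell$ claims. The policy that plays $\theta_t$ in site $t$ chooses a viable action wherever one exists, and Lemma 3 separates its labels. The points observed before the end of an episode are independent and uniform, whatever $\theta$ and the actions are. So a failure only excludes the action sequence that was tried, and the count from part 1 applies. Averaging over $\theta$ and the points yields a fixed system.

\emph{Part 4.} Take $k=\lceil2V\rceil\le3V$ initial states and start at least $\lfloor N/k\rfloor$ one-step episodes at each. Action 1 has reward $0$ and clearance $1$. Action 2 has reward $1$ and causes a violation, except that in system $i$ it has clearance $1$ at state $i$. System $0$ has no exception.

For state $i$ and target $j\in\{0,\dots,4\}$, use the feature $e_j$ for action 1 and $e_{ij}$ for action 2, where all these vectors are orthonormal. Then $W$ is represented exactly by a vector with at most ten nonzero coordinates, each in $[0,1]$.

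In system $0$ the agent takes action 2 at most $V$ times in expectation. So for some $i$, with probability at least $1/2$, it never takes action 2 at state $i$. This event has the same probability in system $i$, where $R^*=1$ at state $i$. The expected number of episodes that are not near-optimal is then at least $\lfloor N/k\rfloor/2\ge N/(12V)$.
\end{proof}

\textbf{Remark 1}. Assumption A alone makes the number of violations finite, with no bound on depth or size. In each episode choose any member of the committee. If it backs no initial claim, split on the initial clause. Otherwise follow it as in \textsc{Probe}. A faithful member always remains, and every episode with a violation removes the chosen member. The members ever created form a tree of depth at most $3D$ with branching at most $M+1$. Hence there are at most $2(M+1)^{3D}$ violations. Part 1 of Theorem 4 with $n=1$ gives the lower bound $M^{D/48}/4$.

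\end{document}
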